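# Merging Sequential Risk Prediction Rules: Fast Rates Under Heterogeneous Prices and a Dichotomy for Multiple Biomarkers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sequential risk prediction rule measures a patient until it is ready to assign a risk category. The prices of measurement and of acting on a category differ between patients, and we show that this variation can be used to speed up learning. Suppose that the loss is bounded, that prices are uniform on a box and independent of the patient's record, and that $n$ records are available for combining $N$ candidate procedures. We propose to merge two candidates by sorting their decisions across prices. For a single monitoring sequence, this gives price-averaged regret $O(\log N/n)$ against the best candidate and $O\{(\log N/n)^{2/3}\}$ against the best candidate at each price. No model or margin condition is needed, and the constants do not depend on the number of decision times. With several biomarkers whose results do not depend on the order of measurement, both rates persist, up to logarithmic factors and protocol-dependent constants, if at most one biomarker can be measured repeatedly. For misclassification loss and a cube of small prices, we prove corresponding lower bounds, the second for $N\ge n$. In that setting, a second repeatable biomarker raises the minimax regret to order $(\log N/n)^{1/2}$, and so does restricting the estimator to select among the candidates.

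**KEYWORDS:** Aggregation; Inverse probability weighting; Minimax regret; Optimal stopping; Patient preferences; Sequential classification

## 1. Introduction

A clinician monitoring a patient with a chronic disease must decide at each visit whether the record so far is enough to act on. Pan et al. (2023) formalized this decision for glycemic control in diabetes. Their reinforced risk prediction procedure minimizes the misclassification error plus a price times the expected cost of monitoring, and it meets a budget by tuning that price. They proved consistency under dense sampling, correctly specified stagewise models, and fully observed outcomes. They identified patient preferences, missing outcomes, multiple categories, and multiple biomarkers as directions for further work.

Stagewise models for electronic health records are unlikely to be correct. An analyst will usually have several imperfect procedures, and needs to know how much data it takes to perform as well as the best of them. At a single fixed price, the worst-case regret is of order $n^{-1/2}$, because ordinary classification is a special case (Devroye, Györfi, and Lugosi 1996, chap. 14). Faster rates for classification and stopping typically rely on margin conditions (Tsybakov 2004; Belomestny 2011). These are hard to verify when the decision boundaries come from a dynamic program.

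A procedure is rarely used at only one price, however. Patients differ in how much they mind a visit or a preventive treatment, and methods are compared through their whole error–cost curves. We show that averaging over prices changes the minimax rate, without any assumption on the distribution of the records. We also determine, for a natural family of protocols with several biomarkers, exactly when it does so. With $\psi=(\log N)/n$, the minimax regrets under the conditions of Theorem 3 are as follows.

| Protocol | Against the best candidate | Against the best candidate at each price |
|---|---|---|
| One monitoring sequence, of any length | $\psi$ | $\psi^{2/3}$ |
| Several biomarkers, at most one repeatable | $\psi$, up to logarithms | $\psi^{2/3}$, up to logarithms |
| At least two repeatable biomarkers | $\psi^{1/2}$ | $\psi^{1/2}$ |

Methods that select a candidate, for example by its validation error, have worst-case regret of order at least $\psi^{1/2}$ in every row. The fast rates come from an operation that merges two procedures while using only the measurements that the patient pays for.

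Budgeted sequential classification was studied by Trapeznikov and Saligrama (2013), and Goel, Dann, and Brunskill (2017) bounded the sample complexity of searching a class of stopping rules. More recently, Qiu, Zheng, and Zhao (2026) characterized the Pareto front of sensitivity, specificity, and cost, and estimated it with recurrent networks. Zhou et al. (2026) treated several tests with informative missingness and bounded regret through the errors of stagewise regressions. Our bounds do not require any regression function to be estimated consistently.

Several ingredients of our approach have precedents. In one-stage binary classification, averaging over costs gives the area under a cost curve (Drummond and Holte 2006), and for threshold rules it gives a proper scoring rule such as squared error (Schervish 1989). The rate $\psi$ in that special case is therefore classical. Flores et al. (2026) derived a proper scoring rule from sequential search. The idea that a family of stopping problems integrates to a convex control problem appears in Karatzas and Shreve (1984). Our choice of a pair of candidates adapts the star, $Q$-aggregation, and midpoint estimators for strongly convex losses (Audibert 2007; Lecué and Rigollet 2014; Mendelson 2019).

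The closest result is that of Bousquet and Zhivotovskiy (2021). They obtained fast rates in one-stage classification without margin conditions, when abstaining is assumed to cost slightly less than guessing. Here every patient must be classified, and an advantage over guessing has to be constructed from the prices, subject to the information available at each step.

Section 2 defines the problem and the merging operation, and Section 3 describes the estimators. Section 4 gives the regret bounds and the minimax classification. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Method: Merged Risk Prediction

### 2.1. Notation and Overview

A patient's complete record $\omega$ contains baseline covariates $Z$, the measurements that could be taken, and an outcome $Y$. Decisions determine which parts of the record are seen, but they do not change it. Every patient is eventually assigned a category $a\in\{1,\ldots,A\}$, where $A\ge2$, at a loss $\ell(a,Y)\in[0,1]$. We consider two protocols.

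**Protocol I (one monitoring sequence).** The observed histories $\mathcal S_1,\ldots,\mathcal S_K$ are nested and contain $Z$. They may include noisy, sparse, or multivariate measurements and informative visit times. The cumulative costs satisfy $0\le C_1\le\cdots\le C_K\le1$. A rule $d$ consists of a stopping time $\tau\le K$ and a category determined by $\mathcal S_\tau$.

**Protocol II (several biomarkers).** There are $J$ biomarkers, and biomarker $j$ can be measured at most $K_j$ times. Its $k$th measurement returns $X_{jk}$, regardless of which other measurements have been taken. At each step, a rule uses $Z$ and the results so far either to request the next measurement of some biomarker or to declare a category. Biomarker $j$ is *repeatable* if $K_j\ge2$.

The *usage* $z(d)\in\mathbb R^p$ of a rule is a function of the record. Its first $A$ coordinates are the indicators of the declared category. In Protocol I, $p=A+1$ and the last coordinate is $C_\tau$. In Protocol II, $p=A+J$ and the last $J$ coordinates count the measurements of each biomarker. At a price vector $w$, the loss and risk are

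$$
L(d,w)=\ell(a,Y)+w^\top z(d),\qquad R(d,w)=E\,L(d,w).
$$

For a randomized rule, $L$ is averaged over the rule's own coin flips. In Protocol I with misclassification loss and equal category prices, $R$ is the penalized objective of Pan et al. (2023) with $\lambda=w_p$, up to an additive constant.

Prices are known when monitoring begins and are independent of the record. Their distribution $\nu$ is uniform on a box $\mathcal W\subset[0,1]^p$ whose sides are half-open intervals of length $h>0$. The losses of two rules at the same price differ by at most $b$, where $b=3$ in Protocol I and $b=2+\sum_jK_j$ in Protocol II.

A *schedule* $f=(f_w)_{w\in\mathcal W}$ assigns a rule to each price, jointly measurably in price and record. For schedules $f$ and $g$, define

$$
\bar L(f)=\int L(f_w,w)\,d\nu(w),\qquad \bar R(f)=E\,\bar L(f),
$$

$$
\Delta(f,g)=\int|L(f_w,w)-L(g_w,w)|\,d\nu(w).
$$

Both $\bar L(f)$ and $\Delta(f,g)$ are functions of the record.

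The candidates $f^1,\ldots,f^N$ are arbitrary nonrandomized schedules. They could be clinical guidelines that ignore prices, or reinforced risk prediction procedures fitted to a separate sample under different working models. The global and local regrets of a schedule $d$ are

$$
\mathrm{Reg}^{\rm glob}(d)=\bar R(d)-\min_i\bar R(f^i),
$$

$$
\mathrm{Reg}^{\rm loc}(d)=\bar R(d)-\int\min_iR(f^i_w,w)\,d\nu(w).
$$

The local benchmark may use a different candidate at each price, so $\mathrm{Reg}^{\rm glob}\le\mathrm{Reg}^{\rm loc}$.

### 2.2. Merging Two Schedules

Suppose that, on some record, one schedule recommends treatment at every price and another never does. A coin flip between them treats half of the patients with this record. Treating the half for whom treatment is cheapest gives the same classification loss at a lower cost. Likewise, if the schedules stop at different times, the longer follow-up should go to the patients who mind it least.

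This reassignment must be made before we know what the rules still running will decide. Fix an integer $M\ge1$. In Protocol I, the merged schedule $f\oplus g$ handles a patient with price $w$ as follows.

- **Step 1.** Draw $j$ uniformly from $\{1,\ldots,p\}$. The *line* through $w$ consists of the $M$ points of $\mathcal W$ obtained by changing $w_j$ by an integer multiple of $h/M$. Number these points in increasing order, and give point $i$ the slots $2i-1$ and $2i$. Assign the patient one of the two slots of $w$ by a fair coin.
- **Step 2.** Run the $2M$ rules $f_{w'},g_{w'}$, for $w'$ on the line, on the patient's accumulating history. When a rule stops, place it in a vacant slot, handling simultaneous stops in a fixed order. If $j\le A$ and the rule declares category $j$, it takes the lowest vacant slot. Otherwise it takes the highest.
- **Step 3.** Stop monitoring when the patient's slot is filled, and declare the category chosen by its occupant.

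This is a valid rule, since a slot filled at time $k$ is filled using only $\mathcal S_k$. In Protocol II, different rules may request different measurements and cannot be run in parallel for free. Appendix B gives a recursive construction for that case.

**Theorem 1.** *Suppose that either*

*(a) the protocol is I, and $\gamma=h/\{8(A+1)^2\}$; or*

*(b) the protocol is II with at most one repeatable biomarker, and $\gamma=c(1+\log M)^{-(J-1)}$, for a suitable $c\in(0,1/(8b)]$ depending only on $h,A,K_1,\ldots,K_J$.*

*Then any two nonrandomized schedules $f,g$ have a merged schedule $f\oplus g$, constructed without reference to the distribution of the records, such that on every record*

$$
\bar L(f\oplus g)\le\frac{\bar L(f)+\bar L(g)}2-\gamma\,\Delta(f,g)^2+\frac1{M^2}.\tag{1}
$$

Apart from the last term, which can be made arbitrarily small, (1) is the midpoint inequality of a strongly convex loss. In both cases $\gamma\le1/(8b)$.

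## 3. Estimation of a Merged Schedule

### 3.1. Weighting for Incomplete Records

Let $(\omega_l,O_l)$, $l=1,\ldots,n$, be independent and identically distributed, where $O_l=1$ indicates that the complete record is available. Training patients need not report prices, because $L(d,w)$ can be computed from a complete record for every $w$.

Write $\pi(\omega)=P(O=1\mid\omega)$. Let $\widehat\pi>0$ be a working estimate from independent data, which we treat as fixed. Assume that $\max(1/\widehat\pi,\pi/\widehat\pi^2)\le v$, and put

$$
\rho^2=E(1-\pi/\widehat\pi)^2,\qquad
\mathbb P_n\phi=\frac1n\sum_{l=1}^n\frac{O_l\,\phi(\omega_l)}{\widehat\pi(\omega_l)}.
$$

With complete data, $v=1$ and $\rho=0$.

### 3.2. Choosing the Pair to Merge

By (1), a good pair consists of accurate candidates that disagree. Given functions $L_1,\ldots,L_N$ of the record and a constant $\kappa>0$, let

$$
(\widehat\imath,\widehat\jmath)\in\arg\min_{1\le i,j\le N}\mathbb P_n\left\{\frac{L_i+L_j}2-\frac\kappa2(L_i-L_j)^2\right\}.\tag{2}
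$$

The choice $i=j$ is allowed, and ties are broken by index.

The *global estimator* applies (2) with $L_i=\bar L(f^i)$ and $\kappa=\gamma$. It returns $\widehat d^{\,\rm glob}=f^{\widehat\imath}\oplus f^{\widehat\jmath}$.

The *local estimator* applies (2) at each price separately, with $L_i=L(f^i_w,w)$. This defines schedules $\widehat f_w=f_w^{\widehat\imath(w)}$ and $\widehat g_w=f_w^{\widehat\jmath(w)}$. It returns $\widehat d^{\,\rm loc}=\widehat f\oplus\widehat g$.

## 4. Theoretical Results

We first give oracle inequalities with leading constant one. They hold for every distribution of the records and every set of candidates.

**Theorem 2.** *Suppose that (a) or (b) of Theorem 1 holds and that the weights are as in Section 3.1. Let $\varepsilon_n=3v(1+2\log N)/n+\rho^2$.*

*(a) For $0<\delta<1$, with probability at least $1-\delta$,*

$$
\mathrm{Reg}^{\rm glob}(\widehat d^{\,\rm glob})\le\frac1\gamma\left\{\frac{3v\log(N^2/\delta)}n+\rho^2\right\}+\frac1{M^2}.
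$$

*The expected regret is at most $\varepsilon_n/\gamma+M^{-2}$.*

*(b) For $0<\kappa\le1/(8b)$,*

$$
E\,\mathrm{Reg}^{\rm loc}(\widehat d^{\,\rm loc})\le\frac{\varepsilon_n}\kappa+\frac{b^2\kappa^2}{4\gamma}+\frac1{M^2}.
$$

In Protocol I, neither bound involves $K$, the dimension of the histories, or the sampling design. The error of the weights enters through its square, although the weights are not augmented. This behavior is familiar for strongly convex losses (see Foster and Syrgkanis 2023), and (1) extends it to sequential classification.

We next show that the rates are sharp and that the restriction on repeatable biomarkers is necessary. For complete data and a fixed protocol, let

$$
\mathfrak R^{\rm glob}=\sup_{f^1,\ldots,f^N}\ \inf_{\widehat d}\ \sup_P\ E_P\,\mathrm{Reg}^{\rm glob}(\widehat d).
$$

The outer supremum also ranges over the spaces in which the covariates and measurements take values. Define $\mathfrak R^{\rm loc}$ in the same way.

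**Theorem 3.** *Let $\ell(a,Y)=I(a\ne Y)$ and $\mathcal W=[u,u+h)^p\subset[0,1/10]^p$. Let $n\ge9$, $2\le N\le2^n$, and $\psi=(\log N)/n$.*

*(a) In Protocol I, $\mathfrak R^{\rm glob}\asymp\psi$. If $N\ge n$, then $\mathfrak R^{\rm loc}\asymp\psi^{2/3}$.*

*(b) In Protocol II with at most one repeatable biomarker, the lower bounds in (a) hold, and the upper bounds hold with an additional factor $(\log n)^{J-1}$.*

*(c) In Protocol II with at least two repeatable biomarkers, $\mathfrak R^{\rm glob}\asymp\mathfrak R^{\rm loc}\asymp\psi^{1/2}$.*

*(d) In either protocol, suppose that the estimator must use one of the candidate rules at each price, possibly drawn at random independently of the new patient's record. Then both minimax regrets are of order $\psi^{1/2}$.*

*The implied constants depend only on $A$ and $\mathcal W$ in Protocol I, and also on $K_1,\ldots,K_J$ in Protocol II.*

The assumptions of misclassification loss and small prices are used only for the lower bounds. In (a)–(c), those bounds hold even when the benchmark is the Bayes risk.

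**Remark 1.** The local regret has an interpretation in terms of budgets. In Protocol I, write $R(d,w)=\mathrm{Err}_w(d)+w_p\mathrm{Cost}(d)$, where $\mathrm{Cost}(d)=E\,C_\tau$. If a mixture $d$ of the candidate rules at $w$ satisfies $\mathrm{Cost}(d)\le\mathrm{Cost}(\widehat d_w)$, then

$$
\mathrm{Err}_w(\widehat d_w)-\mathrm{Err}_w(d)\le R(\widehat d_w,w)-\min_iR(f^i_w,w).
$$

Theorem 2(b) therefore bounds the average excess error over such mixtures, at the budgets that the fitted rules actually spend.

**Remark 2.** Exact uniformity of prices is not needed for Theorems 1 and 2. Suppose that the price distribution has a known density $\varphi$ with respect to $\nu$, with $0<c_1\le\varphi\le c_2$. At price $w$, use $f\oplus g$ with probability $c_1/\varphi(w)$, and otherwise flip a fair coin between $f_w$ and $g_w$. The saving over the coin flip is $c_1$ times its value under $\nu$, and $\Delta$ is at most $c_2$ times its value under $\nu$. Hence (1) holds with $\gamma$ replaced by $c_1\gamma/c_2^2$.

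## 5. Discussion

When two procedures disagree and the data cannot say which is better, the patient's own prices can settle the choice. The saving from doing so is of the right order to absorb the sampling error in comparing the procedures. With two repeatable biomarkers this can fail: two different testing strategies can be nearly optimal and have the same expected usage of everything that carries a price, so prices cannot separate them.

The guarantees are averages over prices, including the prices of the categories. They do not give fast rates at one prespecified price or budget. In Protocol II, our constants grow exponentially with the number of available measurements, and we do not know whether this growth or the logarithmic factors are necessary. We have not assessed the estimators numerically. Settings in which treatment during monitoring changes later measurements would need a different argument, because rules could no longer be exchanged on a common record.

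## Appendix A. Proof of Theorem 1(a)

Fix a record, a coordinate $j$, and a line whose points have $j$th coordinates $u_1<\cdots<u_M$. Let $x_i,y_i\in[0,1]$ be the $j$th usage coordinates of the two rules belonging to point $i$.

Choosing between $f$ and $g$ by a fair coin amounts to leaving these rules in slots $2i-1$ and $2i$. Merging permutes the rules among the slots. The other prices are constant on the line, so a permutation changes the total loss only through the term $w_jz_j$. After Step 2, $z_j$ is nonincreasing in the slot number. For $j\le A$, this is because the rules declaring $j$ fill the lowest slots. For $j=p$, it is because earlier stops fill higher slots.

Write $z_j=\int_0^1I(z_j>t)\,dt$. For each $t$, the sorted arrangement minimizes the price-weighted sum of the indicators $I(z_j>t)$ over all arrangements. Let $i_1<\cdots<i_q$, with $q=q(t)$, be the points at which $I(x_i>t)\ne I(y_i>t)$. One possible rearrangement exchanges the one at $i_{l+\lceil q/2\rceil}$ with the zero at $i_l$, for $l\le\lfloor q/2\rfloor$. It saves at least

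$$
\frac hM\lfloor q/2\rfloor\lceil q/2\rceil\ge\frac{h(q^2-1)}{4M}.
$$

We have $\int_0^1q(t)\,dt=\sum_i|x_i-y_i|$. By Jensen's inequality, the mean saving over the $2M$ slots is therefore at least

$$
\frac h8\left\{\left(\frac1M\sum_i|x_i-y_i|\right)^2-\frac1{M^2}\right\}.
$$

Under $\nu$, the position of $w$ on its line is uniform. Put $D_j=\int|z_j(f_w)-z_j(g_w)|\,d\nu$. Averaging over lines and then over $j$, with Jensen's inequality each time, gives

$$
\frac{\bar L(f)+\bar L(g)}2-\bar L(f\oplus g)\ge\frac h{8p^2}\Big(\sum_jD_j\Big)^2-\frac h{8M^2}.
$$

Finally, two rules with results $(\tau,a)$ and $(\tau',a')$ satisfy

$$
|L(d,w)-L(d',w)|\le2I(a\ne a')+|C_\tau-C_{\tau'}|=\|z(d)-z(d')\|_1.
$$

Thus $\Delta(f,g)\le\sum_jD_j$, which proves (1). ∎

## Appendix B. Proof of Theorem 1(b)

Let biomarker 1 be the only one that may be repeatable, and call the others *tests*. We identify each move, whether a declaration or a measurement, with the price coordinate that it uses. Put $\Lambda=1+\log M$.

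The box $\mathcal W$ is a disjoint union of translated grids, each with $M$ points in every coordinate and spacing $h/M$. The distribution $\nu$ is a mixture of the uniform distributions on these grids. We construct the merged schedule separately on each grid $W$.

A *state* $s$ lists the number of measurements taken of each biomarker. Let $m(s)$ be the number of tests not yet taken. Let $W_s$ be the projection of $W$ that deletes the coordinates of the tests already taken. A rule started at $s$ may use all data available at $s$. Its usage and its loss $L_s(d,w)$, $w\in W_s$, omit the measurements already taken. Its *result* is its final state together with its declared category.

**Lemma 1.** *For each state $s$ there is a constant $\alpha_s\ge2$, depending only on $h,A,K_1,\ldots,K_J$, with the following property. Let $B\subset W_s$ be determined by the data available at $s$, and let $f_w,g_w$, $w\in B$, be nonrandomized rules started at $s$. There are randomized rules $e_w$, $w\in B$, started at $s$, such that*

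$$
G=\frac1{|W_s|}\sum_{w\in B}\left\{\frac{L_s(f_w,w)+L_s(g_w,w)}2-L_s(e_w,w)\right\}
$$

*and*

$$
D=\frac1{|W_s|}\#\{w\in B:\ f_w\text{ and }g_w\text{ have different results}\}
$$

*satisfy, on every record,*

$$
G\ge0,\qquad D\le\alpha_s\{(\Lambda^{m(s)}G)^{1/2}+1/M\}.\tag{3}
$$

*Proof.* We use induction on the number of measurements still available. Let $\alpha'$ be the largest constant among the states reachable from $s$ in one measurement, with $\alpha'=0$ if there are none.

Partition $B$ according to the pair of first moves of $f_w$ and $g_w$. There are at most $p^2$ parts, and they are determined by the data at $s$. Both $G$ and $D$ add over parts. It suffices to prove (3) on each part with constant $4h^{-1/2}(1+\alpha')$, because we can then take $\alpha_s=4p^2h^{-1/2}(1+\alpha')$. So assume that the pair of first moves is constant on $B$.

If both moves are the same declaration, take $e_w=f_w$, which gives $G=D=0$. If both measure biomarker 1, take that measurement and apply the induction hypothesis. Its price cancels in $G$.

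Otherwise, after interchanging $f$ and $g$ if necessary, the first move $j$ of $f$ falls into one of two cases:

1. Move $j$ is not a test, and $g$ makes a declaration different from move $j$.
2. Move $j$ is a test.

In both cases, $z_j(f_w)\ge1$ and $z_j(g_w)\in\{0,1\}$ on every record.

*A reassignment.* Consider a line of $W_s$ in direction $j$. Number its points in $B$ as $1,\ldots,q$ in increasing order, and give point $i$ the *rank* $r=q-i$ and the slots $2i-1,2i$. Fill the slots with $f_1,\ldots,f_q,g_1,\ldots,g_q$, in that order. At each point, follow one of its two new occupants, chosen by a fair coin. This uses only the data at $s$.

The sum of the slot prices is fixed. The change in total loss is therefore the sum over rules of $z_j-1$ times the change in the $j$th price. Rule $f_i$ moves to point $\lceil i/2\rceil\le i$, so its contribution is nonpositive. Rule $g_i$ moves to point $\lceil(q+i)/2\rceil$, so its price rises by at least $hr/(2M)$, and it has $z_j-1=-I(z_j=0)$.

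Let $\beta_r$ be the fraction of lines that have a point of rank $r$ at which $z_j(g_w)=0$. The value of $G$ for the reassignment is at least

$$
\frac h{4M^2}\sum_{r=1}^{M-1}r\beta_r.\tag{4}
$$

*Case 1.* Use the reassignment. Here $z_j(g_w)=0$ throughout $B$, so (4) is $h/8$ times the mean over lines of $q(q-1)/M^2$. The mean of $q/M$ is at least $D$. Hence $G\ge(h/8)\{(D-1/M)_+\}^2$, which gives (3).

*Case 2.* The reassignment may save nothing, because $g$ may take test $j$ later. We combine it with a second construction that takes the test immediately.

Let $s'$ be the state after test $j$, so that the points of $W_{s'}$ are the lines in direction $j$. Let $f'_w$ be the continuation of $f_w$ from $s'$. Let $g'_w$ run $g_w$ from $s'$, supplying the stored result of test $j$ if it is requested. With $w_{-j}$ denoting the projection of $w$,

$$
L_s(f_w,w)=w_j+L_{s'}(f'_w,w_{-j}),
$$

$$
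L_s(g_w,w)=w_j+L_{s'}(g'_w,w_{-j})-w_jI\{z_j(g_w)=0\}.
$$

For each $r\ge1$, the points of rank $r$ project injectively to a set $B_r\subset W_{s'}$. Apply the induction hypothesis to $B_r$ and the corresponding rules $f'_w,g'_w$. Denote the resulting quantities by $G_r$ and $D_r$.

At a point of rank $r$, the second construction proceeds as follows. With probability $hr/(4M)$, it takes test $j$ and follows the rule supplied by the induction. Otherwise it flips a fair coin between $f_w$ and $g_w$. By the two identities above and $w_j\le1$, its value of $G$ is at least

$$
\frac h{4M^2}\sum_{r=1}^{M-1}r\,(G_r-\beta_r/2).\tag{5}
$$

Let $e_w$ choose between the two constructions by a fair coin. The saving in (4) then pays for the unneeded tests in (5):

$$
G\ge\frac h{16M^2}\sum_{r=1}^{M-1}r\,(G_r+\beta_r)\ge0.\tag{6}
$$

If $g_w$ takes test $j$, then $g_w$ and $g'_w$ have the same result. The points of rank zero contribute at most $1/M$ to $D$. Using $\beta_r\le\beta_r^{1/2}$ and the induction hypothesis,

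$$
\begin{aligned}
D&\le\frac1M+\frac1M\sum_{r=1}^{M-1}(\beta_r+D_r)\\
&\le(1+\alpha')\left\{\frac1M+\frac{\Lambda^{(m(s)-1)/2}}M\sum_{r=1}^{M-1}(G_r+\beta_r)^{1/2}\right\}.
\end{aligned}
$$

By the Cauchy–Schwarz inequality, the bound $\sum_{r=1}^{M-1}1/r\le\Lambda$, and (6),

$$
\frac1M\sum_{r=1}^{M-1}(G_r+\beta_r)^{1/2}\le4(\Lambda G/h)^{1/2}.
$$

This gives (3) and completes the induction. ∎

Apply Lemma 1 at the initial state, with $B=W$ and constant $\alpha$, and set $(f\oplus g)_w=e_w$. The construction uses finitely many comparisons of moves, so it is jointly measurable. Squaring (3) gives

$$
G\ge\frac{D^2}{2\alpha^2\Lambda^{J-1}}-\frac1{M^2}.
$$

Rules with the same result have the same loss, so $\Delta(f,g)$ is at most $b$ times the mean of $D$ over grids. Averaging over grids and applying Jensen's inequality proves (1) with $c=1/(2\alpha^2b^2)\le1/(8b)$. ∎

## Appendix C. Proof of Theorem 2

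We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, sec. 2.8). Consider $n$ independent centered variables that are bounded in absolute value by $H$ and have variance at most $\sigma^2$. Their mean exceeds $(2\sigma^2t/n)^{1/2}+Ht/(3n)$ with probability at most $e^{-t}$.

**Lemma 2.** *Let $L_1,\ldots,L_N$ be bounded, with $|L_i-L_j|\le b$, and let $0<\kappa\le1/(8b)$. For the pair in (2), define*

$$
T=E_\omega\left\{\frac{L_{\widehat\imath}+L_{\widehat\jmath}}2-\kappa(L_{\widehat\imath}-L_{\widehat\jmath})^2\right\}-\min_iE_\omega L_i,
$$

*where $E_\omega$ integrates over a new record. With probability at least $1-\delta$, $T\le\kappa^{-1}\{3v\log(N^2/\delta)/n+\rho^2\}$. Moreover, $E\,T\le\varepsilon_n/\kappa$.*

*Proof.* Let $i^*$ minimize $E_\omega L_i$. For a pair $(i,j)$, put $x=L_i-L_{i^*}$, $y=L_j-L_{i^*}$, $s^2=E_\omega(x^2+y^2)$, and

$$
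\phi=\frac{x+y}2-\kappa(x-y)^2+\frac\kappa2(x^2+y^2).
$$

Compare the selected pair in (2) with $(\widehat\imath,i^*)$ and with $(i^*,\widehat\jmath)$, and add the two inequalities. This gives $\mathbb P_n\phi\le0$ for the selected pair. For that pair we also have $T=E_\omega\phi-\kappa s^2/2$.

For every pair, $x^2+y^2\le2b^2$, and so

$$
|\phi|\le\frac{|x+y|}2+\frac{3\kappa}2(x^2+y^2)\le\frac{1+3\kappa b}{\sqrt2}(x^2+y^2)^{1/2}\le(x^2+y^2)^{1/2}.
$$

The variable $O\phi/\widehat\pi$ therefore has variance at most $vs^2$ and lies within $3bv$ of its mean. That mean is $E_\omega(\pi\phi/\widehat\pi)$, which differs from $E_\omega\phi$ by at most $\rho s$, by the Cauchy–Schwarz inequality.

Let $t=\log(N^2/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy

$$
E_\omega\phi\le\mathbb P_n\phi+\{(2vt/n)^{1/2}+\rho\}s+bvt/n.
$$

On this event, maximizing over $s$ gives

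$$
T\le\frac{\{(2vt/n)^{1/2}+\rho\}^2}{2\kappa}+\frac{bvt}n\le\frac1\kappa\left(\frac{3vt}n+\rho^2\right).
$$

Integrating this tail bound proves the claim about $E\,T$. ∎

For part (a), note that $|\bar L(f)-\bar L(g)|\le\Delta(f,g)$. By (1), $\mathrm{Reg}^{\rm glob}(\widehat d^{\,\rm glob})\le T+M^{-2}$, and Lemma 2 applies with $\kappa=\gamma$.

For part (b), let $T_w$ be the quantity in Lemma 2 at price $w$, and write $\Delta=\Delta(\widehat f,\widehat g)$. On every record,

$$
\int\{L(\widehat f_w,w)-L(\widehat g_w,w)\}^2d\nu\le b\Delta.
$$

Hence (1) gives

$$
\mathrm{Reg}^{\rm loc}(\widehat d^{\,\rm loc})\le\int T_w\,d\nu+E_\omega(\kappa b\Delta-\gamma\Delta^2)+M^{-2}.
$$

The middle term is at most $b^2\kappa^2/(4\gamma)$. Taking expectations and applying Lemma 2 at each price completes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1. Upper Bounds

With complete data, $\varepsilon_n\le11\psi$, and $\psi<1$. The upper bounds in (a) and (b) follow from Theorem 2 with $M=\lceil n^{1/2}\rceil$ and, for the local estimator, $\kappa=\psi^{1/3}/(8b)$.

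For (c) and (d), select at each price the candidate with the smallest empirical loss. Hoeffding's maximal inequality bounds its expected excess risk at each price by a constant multiple of $b\psi^{1/2}$. This bounds the local regret, and hence also the global regret.

### D.2. A Testing Bound

We use the following version of Assouad's argument (see Tsybakov 2009, chap. 2).

**Lemma 3.** *Suppose that $Z$ identifies one of $Q$ equally likely groups. For $\sigma\in\{-1,1\}^Q$, let records in group $i$ have law $P_{i,\sigma_i}$, where $\mathrm{KL}(P_{i,1},P_{i,-1})\le Q/(2n)$. Suppose that every permitted schedule $d$ has regret $Q^{-1}\sum_ir_i(d,\sigma_i)$ under $\sigma$, where*

$$
r_i\ge0,\qquad r_i(d,1)+r_i(d,-1)\ge\Gamma.
$$

*Then every estimator has expected regret at least $\Gamma/4$ under some $\sigma$.*

*Proof.* Consider two sign vectors that differ only at $i$. Their sample laws have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$ by Pinsker's inequality. The two expected values of $r_i$ thus sum to at least $\Gamma/2$. Average over such pairs and over $i$. ∎

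In all the examples below, $Y\in\{1,2\}$. In Sections D.3 and D.4, no information arrives after baseline, so it is optimal to stop at once. Those examples apply to both protocols. They use the fact that two Bernoulli laws with means in $[0.4,0.6]$ differing by $2\epsilon$ have divergence at most $(2\epsilon)^2/0.24\le17\epsilon^2$.

### D.3. Lower Bounds in Parts (a) and (b)

Let $\eta=P(Y=1\mid Z)$ and $\theta=(1+w_1-w_2)/2$. The conditional risk of declaring 1 exceeds that of declaring 2 by $2(\theta-\eta)$. For $\eta\in[0.4,0.6]$, any other category is worse than both. Under $\nu$, the variable $\theta$ has a triangular density, which is at least $1/h$ on $\mathcal I=[1/2-h/4,1/2+h/4]$.

Suppose that $\eta=t+\sigma_i\epsilon$ in group $i$, with $[t-\epsilon,t+\epsilon]\subset\mathcal I$. When $|\theta-t|<\epsilon$, the excesses of any rule over the Bayes risk under the two signs sum to at least $2(\epsilon-|\theta-t|)$. Integrating over prices shows that, if the benchmark is the Bayes risk, we may take $\Gamma=2\epsilon^2/h$.

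For the global regret, take $Q=\lfloor\log_2N\rfloor$, $t=1/2$, and $\epsilon=(h/4)(Q/n)^{1/2}$. Let the candidates be Bayes schedules for the $2^Q$ sign vectors, with repetitions if needed. Since $17\epsilon^2\le Q/(2n)$, Lemma 3 gives the lower bound $hQ/(32n)$.

For the local regret, put

$$
m=\lfloor(\log_2N)/2\rfloor,\qquad q=\lceil(n/m)^{1/3}\rceil,\qquad\epsilon=h/(4q).
$$

Divide $\mathcal I$ into $q$ intervals of length $2\epsilon$. For each $l\le q$, create $m$ groups at *level* $l$, with $t$ equal to the midpoint of interval $l$. Thus $Q=qm$, and $q^3m\ge n$ implies $17\epsilon^2\le Q/(2n)$.

A candidate is specified by a level $l$ and a pattern in $\{1,2\}^m$. At every price, it declares 2 below level $l$, declares 1 above level $l$, and follows the pattern at level $l$. Since $N\ge n\ge9$, the number of candidates is $q2^m\le n^{1/2}N^{1/2}\le N$. For every $\sigma$ and every price, one of them is a Bayes rule. Lemma 3 gives the lower bound

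$$
\frac h{32q^2}\ge\frac h{128}\left(\frac mn\right)^{2/3}.
$$

### D.4. Lower Bound in Part (d)

Take $Q=\lfloor\log_2N\rfloor$ and $\epsilon=(Q/n)^{1/2}/10$. Besides the group, let $Z$ contain an independent variable $U$ that is uniform on $\{1,2\}$. In group $i$, let $P(Y=U\mid Z)=1/2+\sigma_i\epsilon$.

Each of the $2^Q$ candidates chooses, group by group, between declaring $U$ and declaring $3-U$. Both choices have expected category price $(w_1+w_2)/2$, and their error probabilities differ by $2\epsilon$. For the estimators permitted in (d), Lemma 3 applies to both regrets with $\Gamma=2\epsilon$. The lower bound is $(Q/n)^{1/2}/20$.

### D.5. Lower Bound in Part (c)

Let biomarkers 1 and 2 be repeatable. Put $t=u+h\le0.1$, $Q=\lfloor\log_2N\rfloor$, and $\epsilon=(t/20)(Q/n)^{1/2}$. In group $i$, define

$$
e_1=1.1t+\sigma_i\epsilon,\qquad e_2=1.1t.
$$

Code the outcome as a sign $\widetilde Y$. Let $\widetilde Y,\xi_1,\xi_2$ be independent fair signs. Independently of these, draw $U$ uniformly from $\{1,2\}$ and a sign $\zeta$ with $P(\zeta=-1\mid U)=e_U$. For $j=1,2$, set

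$$
X_{j1}=\big(U,\ \xi_j,\ \zeta\widetilde Y\,I(U=j)\big),\qquad X_{j2}=\xi_{3-j}\widetilde Y\,I(U=j).
$$

All other measurements are constant.

Given $U=j$, nothing is learned about $Y$ before $X_{j1}$ is seen. That measurement gives a signal with error probability $e_j$. The outcome becomes known exactly once both $X_{j2}$ and $X_{3-j,1}$ are seen. Either of these two measurements without the other adds no information about $Y$.

Consider prices whose coordinates all lie in $[0.6t,t)$. This set has $\nu$-measure at least $0.4^p$. Write $x_1,x_2$ for the prices of the two biomarkers and $\bar w=(w_1+w_2)/2$, and note that $|w_1-w_2|\le0.04$.

A rule that stops with only the noisy signal does best to declare the category $a$ that the signal indicates. Learning $Y$ would lower its conditional terminal loss, including the category price, by

$$
e_j(1+w_a-w_{3-a})\in[1.008t,\ 1.196t].
$$

One measurement costs less than $t$, and two cost at least $1.2t$. So it is optimal to go on and learn $Y$ when one more measurement is needed, and to stop when two are needed. A rule that stops with no information about $Y$ has terminal risk at least $0.48+\bar w$.

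Suppose that a rule begins with biomarker $j$. If $U=j$, it is optimal to stop and follow the signal. If $U\ne j$, it is optimal to measure the other biomarker twice, at a cost of at most $0.2$, and then declare $Y$. The smallest risk attainable after this first move is therefore

$$
\tfrac12(x_j+e_j)+\tfrac12(x_j+2x_{3-j})+\bar w=x_1+x_2+\bar w+e_j/2.
$$

The difference between the two first moves is $\sigma_i\epsilon/2$, which does not depend on the prices.

Declaring at once has excess risk at least $0.2$, and beginning with any other biomarker has excess risk at least $0.6t$. At each price under consideration, the excess risks of any rule under the two signs thus sum to at least $\epsilon/2$. At all other prices they are nonnegative.

Let the candidates be Bayes schedules for the $2^Q$ sign vectors. Changing $\sigma_i$ changes only the law of $\zeta$ given $U=1$ in group $i$, so

$$
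\mathrm{KL}(P_{i,1},P_{i,-1})\le\frac12\cdot\frac{(2\epsilon)^2}{1.05t\times0.885}\le\frac{3\epsilon^2}t\le\frac Q{2n}.
$$

Lemma 3 with $\Gamma=0.4^p\epsilon/2$ gives

$$
\mathfrak R^{\rm loc}\ge\mathfrak R^{\rm glob}\ge\frac{0.4^p\,t}{160}\left(\frac Qn\right)^{1/2}.
$$

This completes the proof. ∎
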